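\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Hone}{\mathcal H^1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[2]{\par\smallskip\noindent\underline{\it Step~#1.}\ \emph{#2}\par\noindent}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Remark}[Lemma]{Remark}

\begin{document}
\title{\textbf{\Large The Cheeger constant of curved strips by test vector fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorems of Krej\v{c}i\v{r}\'{\i}k and Pratelli
on the Cheeger problem in planar curved strips. Their hardest part is the
estimate $h\geq 1/a+c/L$ for a finite strip of half-width $a$ and length $L$,
originally obtained with $c=1/400$. We derive it with $c=1/2$ by integrating
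by parts against explicit vector fields, using no information on Cheeger sets.
A brief additional argument shows that the best constant is $c=1$, and that it
is approached by thin annular sectors.
\end{abstract}

\section{Introduction}

For an open connected set $\Omega\subseteq\R^2$, call $S\subseteq\Omega$
\emph{admissible} if its area $|S|$ is positive and finite and its
distributional perimeter $P(S)$ in $\R^2$ is finite. The \emph{Cheeger
constant} is the number
\begin{equation}\label{cheeger}
h(\Omega):=\inf\Big\{\frac{P(S)}{|S|}:\ S\subseteq\Omega\text{ admissible}\Big\}\,,
\end{equation}
and the sets realizing the infimum are the \emph{Cheeger sets} of $\Omega$.
Uniqueness is always meant up to null sets. We record two classical results,
in which $\Hone$ stands for length.

\begin{Theorem}[Standard facts]\label{facts}~
\begin{itemize}
\item[\emph{(i)}] If $S$ has finite perimeter, then $P(S)$ is the
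$\Hone$-measure of the set of points where $S$ has density $1/2$. Every open
set $S$ satisfies $P(S)\leq\Hone(\partial S)$.
\item[\emph{(ii)}] A bounded open set $\Omega\subseteq\R^2$ has an open Cheeger
set $\C$ such that, near each point of $\Omega\cap\partial\C$, the set $\C$ is
one side of a smooth curve.
\end{itemize}
\end{Theorem}
\noindent
See \cite[Section~3.5]{AFP} for (i), and
\cite[Theorem~3.4, Proposition~3.5]{Leonardi} for (ii). Property~(ii) will
serve only to produce a connected minimizer, and enters none of the estimates.

Krej\v{c}i\v{r}\'{\i}k and Pratelli \cite{KP} studied \eqref{cheeger} for the
strip of half-width $a$ about a planar curve. They proved that $h=1/a$ if the
curve is closed or has infinite length, the only possible Cheeger set being the
strip itself, and that
\begin{equation}\label{KPbound}
\frac1a+\frac1{400\,L}\leq h\leq\frac1a+\frac2L
\end{equation}
if the curve is an arc of length $L$. Their proof first shows that a competitor
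can be replaced by the region between two graphs of bounded variation. To reach
\eqref{KPbound}, it then classifies the circular arcs in the boundary of a
Cheeger set, estimates the length of a rounded corner, and treats the remaining
configurations by passing to a narrower strip.

Later work on finite strips also goes through the structure of minimizers.
Leonardi and Pratelli \cite{LP} described the Cheeger set for
$L\geq9\pi a/2$, and deduced that $h=1/a+\pi/(2L)+O(L^{-2})$ as $L\to\infty$.
Their description was extended to Jordan domains without necks in \cite{LNS}.
For straight cylinders, Pratelli and Saracco \cite{PS} obtained an analogue of
\eqref{KPbound} by slicing a Cheeger set.

A more direct method is to exhibit a vector field with $|V|\leq1$ and
$\dv V\geq\mu$, which yields $h\geq\mu$; see Grieser \cite{Grieser}. A field
with $\mu=1/a$, modelled on that of \cite{BCN} for the round annulus, already
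appears in the remark closing \cite[Section~2]{KP}. Other fields were used for
tubes about complete curves in \cite{KLV,Vlachopulos}. None of these detects
the term of order $1/L$.

Our aim is to show that this method gives all the lower bounds of \cite{KP}.
The new ingredient is a second field of constant divergence, the field $Y$ in
\eqref{fields}, which vanishes on the long sides of the strip. A suitable
multiple of it can be added to the known field without violating $|V|\leq1$,
and this computation replaces both the reduction to graphs and the study of
the arcs. The two main results of \cite{KP} are recovered as
Theorems~\ref{thm.complete} and~\ref{thm.finite}, with $1/2$ in place of
$1/400$. For the first of them we only assemble known ideas. The last section,
on which these proofs do not depend, identifies the best constant, which we
have not found in the literature.

\subsection{The geometrical setting}

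Let $I$ be one of $(-L/2,L/2)$, $(0,\infty)$, $\R$ or $\R/L\mathbb Z$, and let
$\gamma:I\to\R^2$ be a unit-speed ${\rm C}^2$ curve, with tangent $T=\gamma'$,
unit normal $N$ and curvature $\kappa=T'\cdot N$. Given $a>0$, put
\[
\Phi(s,t):=\gamma(s)+tN(s)\,,\qquad \Omega:=\Phi\big(I\times(-a,a)\big)\,,
\]
and assume that $\Phi$ is injective on $I\times[-a,a]$. In the terminology of
\cite{KP}, the four choices of $I$ give a \emph{finite}, \emph{semi-infinite}
or \emph{infinite curved strip} and a \emph{curved annulus}. In the second and
third case, $\Omega_R$ denotes the finite strip over $I\cap(-R,R)$.

We have $\partial_s\Phi=JT$ and $\partial_t\Phi=N$, where $J:=1-\kappa(s)t$.
The Jacobian of an injective ${\rm C}^1$ map on a connected domain cannot take
both signs, so $a|\kappa|\leq1$. Hence $0<J<2$ for $|t|<a$, and $(s,t)$ are
${\rm C}^1$ coordinates on $\Omega$, in which
\begin{equation}\label{coord}
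dx=J\,ds\,dt\,,\qquad \nabla u=\frac{\partial_su}{J}\,T+\partial_tu\,N\,.
\end{equation}

If $I$ has endpoints, then $\Phi$ extends continuously to them, and the strip
ends in segments of length $2a$. It is understood that an end is not glued to
another part of the boundary: they may meet only in a set of zero length. This
is automatic if $\Phi$ is injective up to the endpoints. The convention is
implicit in \cite{KP}, where the perimeter formula \eqref{areaper} below is
used. It is also necessary, since \eqref{cheeger} does not distinguish an
annulus from an annulus with a radial cut.

Dilating by $1/a$ multiplies $h$ by $a$ and replaces $L$ by $L/a$. We therefore
take $a=1$, and thus $|\kappa|\leq1$, everywhere except in the statements of
the theorems.

\section{The main estimates}

We begin with the test sets. As in \cite{KP}, they are the strip itself and
the strip with some corners cut off.

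\begin{Lemma}[Upper bound]\label{upper}
A curved annulus satisfies $|\Omega|=P(\Omega)=2L$. A finite curved strip
satisfies
\begin{equation}\label{areaper}
|\Omega|=2L\,,\qquad P(\Omega)=\Hone(\partial\Omega)=2L+4\,,
\end{equation}
and $h(\Omega)<P(\Omega)/|\Omega|=1+2/L$.
\end{Lemma}
\begin{proof}
The area is $2L$ because $\int_{-1}^1J\,dt=2$. The long sides $t=\pm1$ have
velocities $(1\mp\kappa)T$, so they are ${\rm C}^1$ curves of total length
$2L$, and each end has length $2$. Off a closed set of zero length,
$\partial\Omega$ is locally a ${\rm C}^1$ arc with $\Omega$ on one side, so the
perimeter is the sum of these lengths.

In a finite strip, remove the two corners $|t|\geq y(s):=1-\eps+(L/2-s)$, with
$\eps>0$ small. This deletes area $\eps^2$ and boundary of length $4\eps$. The
two new arcs have total length
\[
\int_{L/2-\eps}^{L/2}\Big(\sqrt{1+(1-\kappa y)^2}+\sqrt{1+(1+\kappa y)^2}\,\Big)\,ds
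\leq(1+\sqrt5)\,\eps\,,
\]
the integrand being a convex function of $\kappa y\in[-1,1]$. As $1+\sqrt5<4$,
the ratio of perimeter to area strictly decreases for small $\eps$.
\end{proof}

The next lemma lets us integrate by parts without boundary terms. It is of a
standard kind (see \cite{Schmidt} for general domains), and we prove it by the
lattice argument used in \cite[Theorem~2.7]{LP}.

\begin{Lemma}[Approximation]\label{approx}
For every admissible set $S$ in a strip of any kind, there are Lipschitz
functions $u_k:\Omega\to[0,1]$ with compact support such that $u_k\to\chi_S$
in $L^1$ and $\limsup_k\int|\nabla u_k|\leq P(S)$.
\end{Lemma}
\begin{proof}
Suppose first that $\Omega$ is a finite strip or an annulus. Choose Lipschitz
cut-offs $\eta_k=\zeta_k(s)\xi_k(t)$, compactly supported in $\Omega$ and
tending to $\chi_\Omega$, where each factor rises once from $0$ to $1$ and falls
back once, and $\xi_k$ is even. For the annulus take $\zeta_k\equiv1$ instead.
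By \eqref{coord} and Lemma~\ref{upper},
\[
\int|\nabla\eta_k|\leq\iint\big(|\zeta_k'|+J|\xi_k'|\big)\,ds\,dt=P(\Omega)\,.
\]
Let $v_k\to\chi_S$ be mollifications of $\chi_S$ in $\R^2$, and set
$u_k:=\min\{v_k,\eta_k\}$, $w_k:=\max\{v_k,\eta_k\}$. Then
\[
\int|\nabla u_k|+\int|\nabla w_k|=\int|\nabla v_k|+\int|\nabla\eta_k|
\leq P(S)+P(\Omega)\,.
\]
Moreover $u_k\to\chi_S$ and $w_k\to\chi_\Omega$ in $L^1(\R^2)$. Lower
semicontinuity gives $\liminf_k\int|\nabla w_k|\geq P(\Omega)$, and the claim
follows.

If $I$ is unbounded, the pieces of $\Omega$ over consecutive unit intervals are
disjoint and have area $2$ and diameter at most $3$. A disc $B$ thus meets
finitely many of them, and $S\cap B$ lies in some $\Omega_R$. Also
$P(S\cap B)\leq P(S)$, because $B$ is convex. Apply the first case to $S\cap B$
for larger and larger discs, and take a diagonal sequence.
\end{proof}

Consider now continuous fields $V=\alpha T+\beta N$ on $\Omega$ for which
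$\partial_s\alpha$ and $\partial_t(J\beta)$ are continuous, and write
\begin{equation}\label{div}
\dv V=\frac{\partial_s\alpha+\partial_t(J\beta)}{J}\,.
\end{equation}
No derivative of $\beta$ in $s$ occurs, so $\beta$ may involve the merely
continuous function $\kappa$. The following is the criterion of \cite{Grieser},
together with the equality case used for spherical shells in \cite{KLV}.

\begin{Lemma}[Test vector fields]\label{test}
If $|V|<1$ and $\dv V\geq\mu$ in $\Omega$, then $P(S)\geq\mu|S|$ for every
admissible $S$, and equality forces $S=\Omega$.
\end{Lemma}
\begin{proof}
Take $u_k$ from Lemma~\ref{approx}. Integrating by parts in $s$ and in $t$, we
get
\[
\mu\int u_k\leq\int u_k\dv V
=-\iint\big(\alpha\,\partial_su_k+J\beta\,\partial_tu_k\big)\,ds\,dt
=-\int V\cdot\nabla u_k\leq\int|V|\,|\nabla u_k|\,.
\]
Therefore
\[
0\leq\limsup_k\int\big(1-|V|\big)|\nabla u_k|\leq P(S)-\mu|S|\,.
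\]
If the right-hand side vanishes, then $\nabla u_k\to0$ in
$L^1_{\rm loc}(\Omega)$. So $\chi_S$ is constant on the connected set $\Omega$,
and $S=\Omega$.
\end{proof}

It remains to choose the fields, which is the heart of the proof.

\begin{Lemma}[Lower bound]\label{lower}~
\begin{itemize}
\item[\emph{(i)}] In a strip of any kind, $P(S)\geq|S|$ for every admissible
$S$, and equality forces $S=\Omega$.
\item[\emph{(ii)}] A finite strip with $L\geq1/2$ satisfies
$h(\Omega)\geq1+1/L$.
\item[\emph{(iii)}] Every finite strip satisfies $h(\Omega)\geq1/L$.
\end{itemize}
\end{Lemma}
\begin{proof}
Put $m:=(t-\kappa)/J$. Since $J^2-(t-\kappa)^2=(1-\kappa^2)(1-t^2)\geq0$, we
have $|m|\leq1$. Define
\begin{equation}\label{fields}
X:=\frac{t+m}{2}\,N\,,\qquad
Y:=\frac{1-t^2}{2}\,\big(3s\,T-m\,N\big)\,,
\end{equation}
the second only for finite strips. Both fields have divergence $1$, since by
\eqref{div}
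\begin{align*}
2J\dv X&=\partial_t\big(2t-\kappa(1+t^2)\big)=2J\,,\\
2J\dv Y&=3(1-t^2)-\partial_t\big((1-t^2)(t-\kappa)\big)=2J\,.
\end{align*}
As $|X|\leq(1+|t|)/2<1$, Lemma~\ref{test} gives (i).

For (ii) take $V:=X+Y/L$, whose divergence is $1+1/L$. Its components are
\[
\alpha=\frac{3s}{2L}\,(1-t^2)\,,\qquad
\beta=\frac12\bigg(t+\Big(1-\frac{1-t^2}{L}\Big)m\bigg)\,.
\]
Write $\tau:=|t|<1$. From $|s|<L/2$ we get $|\alpha|\leq\frac34(1-\tau^2)$.
From $L\geq1/2$ we get $|1-(1-t^2)/L|\leq1$, and so
$|\beta|\leq\frac12(1+\tau)$. Hence
\[
16\big(1-|V|^2\big)\geq16-9(1-\tau^2)^2-4(1+\tau)^2
=(1-\tau)\big(3-5\tau+9\tau^2+9\tau^3\big)>0\,,
\]
because $3-5\tau+9\tau^2$ has no real root. Lemma~\ref{test} applies again.

For (iii) take $Z:=(2s/L)\,T$, which satisfies $|Z|<1$ and
$\dv Z=2/(LJ)\geq1/L$.
\end{proof}

\begin{Remark}
The field $X$ is the one of \cite{KP}, rewritten. Think of a fluid produced at
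unit rate throughout the strip. Then $X$ drains it through the long sides, and
approaches the speed limit only there. The field $Y$ drains it through the
ends, with the parabolic profile familiar from viscous flow between two plates.
Since $Y$ is concentrated where $X$ has speed to spare, the two flows can be
superposed.
\end{Remark}

\section{The main results}

We now deduce the two theorems of \cite{KP}.

\subsection{The case of a curved annulus or of an unbounded strip}

\begin{Theorem}\label{thm.complete}
If $\Omega$ is a curved annulus, or an infinite or semi-infinite curved strip,
of half-width $a$, then
\[
h(\Omega)=\frac1a\,.
\]
Moreover:
\begin{itemize}
\item[\emph{(i)}] a curved annulus is its own unique Cheeger set;
\item[\emph{(ii)}] an infinite or semi-infinite strip has no Cheeger set, and
$P(\Omega_R)/|\Omega_R|\to h(\Omega)$ as $R\to\infty$.
\end{itemize}
\end{Theorem}
\begin{proof}
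By Lemma~\ref{upper}, $P(\Omega)/|\Omega|=1$ for an annulus, and
$P(\Omega_R)/|\Omega_R|\to1$ in the other cases. Lemma~\ref{lower}\,(i) then
shows that $h(\Omega)=1$, and that no set other than $\Omega$ can be a
minimizer. An annulus is one, whereas an infinite or semi-infinite strip has
infinite area and is not admissible.
\end{proof}

\subsection{The case of a finite strip}

\begin{Theorem}\label{thm.finite}
A finite curved strip $\Omega$ of half-width $a$ and length $L$ satisfies
\begin{equation}\label{main}
\frac1a+\frac1{2L}\leq h(\Omega)<\frac1a+\frac2L\,.
\end{equation}
It has an open connected Cheeger set, and every Cheeger set omits a part of
$\Omega$ of positive area.
\end{Theorem}
\begin{proof}
We treat the constant first and the minimizer afterwards.
\step{I}{The bounds.}
The lower bound follows from Lemma~\ref{lower}\,(ii) if $L\geq1/2$. If
$L\leq1/2$, it follows from Lemma~\ref{lower}\,(iii), since then
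$1/L\geq1+1/(2L)$. Lemma~\ref{upper} gives the upper bound, and shows that
$\Omega$ is not a Cheeger set.
\step{II}{A connected minimizer.}
We check the familiar fact that a component of a Cheeger set is a Cheeger set.
Let $\C$ be as in Theorem~\ref{facts}\,(ii), let $\C_1$ be a component of it,
and put $\C_2:=\C\setminus\C_1$. These open sets have finite perimeter, because
their boundaries lie in $\partial\C$, which has finite length.

At $\Hone$-almost every point where one of $\C_1,\C_2$ has density $1/2$, the
other has density $0$. Inside $\Omega$ this holds by the smoothness of
$\partial\C$. On $\partial\Omega$ it holds because, by \eqref{areaper},
$\Omega$ itself has density $1/2$ at $\Hone$-almost every boundary point.
Theorem~\ref{facts}\,(i) now yields
\[
P(\C_1)+P(\C_2)\leq P(\C)=h(\Omega)\big(|\C_1|+|\C_2|\big)\,.
\]
Since $P(\C_2)\geq h(\Omega)|\C_2|$, we conclude that $\C_1$ is a Cheeger set.
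\end{proof}

\section{Optimal constants and model strips}

Write $h(\Omega)=1/a+k(\Omega)/L$ for a finite strip, so that $k$ is invariant
under dilations and \eqref{main} reads $1/2\leq k<2$. In this section we show
that $\inf k=1$ and $\sup k=2$.

\subsection{Short strips}

\begin{Theorem}\label{thm.sharp}
Every finite curved strip satisfies $h(\Omega)\geq1/a+1/L$.
\end{Theorem}
\begin{proof}
By Lemma~\ref{lower}\,(ii) we may assume $L<1/2$. Let $S$ be admissible and
$p:=P(S)$. If $p\geq4$, then $p/|S|\geq4/(2L)\geq1+1/L$. Suppose then that
$p<4$, and put $r:=1-p/2\in(-1,1)$.

Let $u$ be one of the functions of Lemma~\ref{approx}, and let
$M(t):=\max_su(s,t)\in[0,1]$. By \eqref{coord},
\[
2\int_{-1}^1M\,dt\leq\iint|\partial_su|\,ds\,dt\leq\int|\nabla u|\,.
\]
Integrating $\pm tM\leq rM+\max\{\pm t-r,0\}$ gives
$\big|\int tM\,dt\big|\leq r\int M\,dt+(1-r)^2/2$. Thus, with
$\bar\kappa\in[-1,1]$ the average of $\kappa$,
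\[
\frac1L\int u\leq\int_{-1}^1(1-\bar\kappa t)M\,dt
\leq\frac{1+r}{2}\int|\nabla u|+\frac{(1-r)^2}{2}\,.
\]
In the limit we obtain $|S|/L\leq p-p^2/8$. The isoperimetric inequality
$p^2\geq4\pi|S|$ finally gives $p/|S|\geq1/L+\pi/2>1/L+1$.
\end{proof}

\subsection{Sectors}

Given $\delta\in(0,1)$, let $\Omega$ be the strip about a circular arc of
curvature $\kappa=1-\delta$ and length $L=\delta^2$. Its outer layer
$S=\{-1<t<-1+\delta\}$ satisfies $P(S)\leq2\delta+4L$ and
$|S|\geq\delta L\big(1+(1-\delta)^2\big)$. Consequently
\[
k(\Omega)\leq L\,\frac{P(S)}{|S|}\leq\frac{2+4\delta}{1+(1-\delta)^2}
\xrightarrow[\delta\to0]{}1\,,
\]
and the coefficient of $1/L$ in Theorem~\ref{thm.sharp} cannot be increased.

\subsection{Rectangles}

If $\kappa\equiv0$, the field $Z$ in the proof of Lemma~\ref{lower} has
divergence $2/L$, whence $k(\Omega)\geq2-L$. Letting $L\to0$ shows that the
coefficient $2$ in the upper bound of \eqref{main} cannot be decreased. This
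was observed in \cite{KP} from the explicit formula for rectangles.

\end{document}
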